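# Perfect Generalization of Support Vector Machines from a Gap in Feature Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hard margin support vector machine (SVM) with a homogeneous quadratic kernel, trained on $m=\alpha N^2$ examples of a random quadratic rule in $N$ dimensions. The inputs are Gaussian, restricted to a ball, with a gap of fixed width around the decision boundary. We prove that, with high probability, the generalization error is $e^{-\Theta(\alpha^2)}$ for all $\alpha$ between a large constant and $\sqrt N/\mathrm{polylog}\,N$. Beyond $N^{5/2}\,\mathrm{polylog}\,N$ examples the error is exactly zero. In this model no learning algorithm improves the exponent by more than a constant factor, or the threshold by more than logarithmic factors.

PACS numbers: 87.10.+e, 02.50.-r

---

Statistical Mechanics describes learning from examples by learning curves which hold for typical data [1,2]. For rules with continuous parameters these curves usually end in a slow tail, inversely proportional to the number of examples per parameter. Transitions to perfect generalization are familiar mainly from networks with discrete weights [3], whose training is a combinatorial problem. For support vector machines [4], distribution-free theory gives the same slow tail even when the classes are separated by a margin; see [5] for the sharp bound.

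Dietrich, Opper and Sompolinsky [6] found an exception. They considered a quadratic SVM which learns a random quadratic rule from $m=\alpha N^2$ examples, when the input density vanishes in a gap around the decision boundary. Their replica calculation predicts an error $\epsilon_g\sim\alpha^{-3}e^{-\hat c\alpha^2}$, which falls faster than exponentially in the number of examples. This raises three questions. Is such a decay real? How long does it last? Could another algorithm make better use of the gap?

To our knowledge, rigorous work has not reached these questions. Exponential rates under margin conditions [7,8] concern a fixed distribution and $m\to\infty$. There is an exact theory of kernel regression with polynomially many examples [9,10], and of regularized random feature models with other losses at $m\propto N^2$ [11]. Those results do not resolve exponentially small misclassification rates. Uniform errors of kernel regression are bounded in [12]. The importance of learning without any error is argued in [13], where lower bounds for hard instances are given.

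In this letter we answer the three questions for the homogeneous quadratic kernel and Gaussian inputs. The error of the student is a quadratic form whose norm is of order $1/\alpha$, as in regression with bounded noise [14]. A norm bound alone gives only $\epsilon_g\le e^{-c\alpha}$, and zero error at $m\sim N^3$, because a quadratic form has Gaussian tails only if no eigenvalue dominates. Our main task is to show that the spectrum of the error is flat, up to logarithms.

For a symmetric $N\times N$ matrix $A$ write $A(x)=x^TAx$ and $\langle A,A'\rangle=\mathrm{tr}\,AA'$. The Frobenius, operator and nuclear norms are $\|A\|_F$, $\|A\|_{op}$ and $\|A\|_1$. The teacher $B$ is uniformly distributed on
$$\mathcal B=\{B:\ \mathrm{tr}B=0,\ 2\|B\|_F^2=1\},$$
so that $B(x)$ has unit variance for a standard Gaussian $x$. Fix $\gamma>0$. Inputs are standard Gaussian vectors conditioned on
$$|x|^2\le 2N,\qquad |B(x)|\ge\gamma,$$
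with labels $y=\mathrm{sign}\,B(x)$. Given $m=\alpha N^2$ independent examples, the SVM with kernel $(x\cdot x'/N)^2$ finds the matrix $W$ which attains the margin
$$\kappa=\max_W\min_{j\le m}\ y_jW(x_j)/\|W\|_F .$$
It predicts $\mathrm{sign}\,W(x)$. The generalization error $\epsilon_g$ of a classifier is its probability of error on a new input.

We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability, over teacher and sample, is smaller than every power of $1/N$. Constants $c,C,\ldots$ depend only on $\gamma$, and $N$ is large.

**Theorem 1.** *There are $\alpha_0,c,q>0$ such that for every $m$ with $\alpha\ge\alpha_0$ the SVM satisfies, w.o.p.,*
$$\epsilon_g\le\exp\Big(-c\,\alpha\min\{\alpha,\sqrt N/\log^qN\}\Big).$$
*If $\alpha\ge\sqrt N\log^qN$, then $\epsilon_g=0$ w.o.p.*

**Theorem 2.** *There are $\alpha_0,c_0,C>0$ such that for $\alpha_0\le\alpha\le c_0\sqrt N$ every learning algorithm has $\epsilon_g\ge e^{-C\alpha^2}$ w.o.p. The algorithm may know the model and $\gamma$, and may return any measurable classifier.*

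Thus $-\log\epsilon_g$ is of order $\alpha^2$ for the SVM throughout $\alpha_0\le\alpha\le\sqrt N/\log^qN$. Perfect generalization requires $c_0N^{5/2}$ examples, and the SVM reaches it within logarithmic factors of that number.

To state the result behind Theorem 1, recall that convex duality gives a probability vector $\lambda^*$, carried by examples which attain the margin, with
$$\sum_j\lambda_j^*y_jx_jx_j^T=\kappa W/\|W\|_F. \tag{1}$$
In particular $\langle W,B\rangle>0$, so we can normalize $W$ by
$$W=B+D/\alpha,\qquad\langle D,B\rangle=0.$$

**Theorem 3.** *For $\alpha_0\le\alpha\le N^2$, w.o.p.,*
$$c\le\|D\|_F\le C,\qquad|\mathrm{tr}D|\le C,\qquad\|D\|_{op}\le N^{-1/2}\log^CN.$$

The proof alternates between removing a direction of input space and removing an example, as in the cavity analysis of regression [15]. That analysis expands a smooth loss, which is not available for a hard margin. We use conditional expectations instead. A large eigenvalue of $D$ would act as noise on the margins. At the edge of the gap, this noise is biased against the examples which carry dual weight. The bias excludes a large eigenvalue unless some multiplier $\lambda^*_j$ is large. A second argument bounds the multipliers in terms of the eigenvalues, and two rounds close the loop.

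We begin with some conventions. Write $X\prec Y$ if $X\le Y\log^CN$ w.o.p. for some $C$, and write $\tilde O(Y)$ for a quantity whose modulus is $\prec Y$. Put
$$\|A\|=\|A\|_F+|\mathrm{tr}A|,\qquad R=\log^3N,\qquad L=\log^4N.$$
Until the last proof we assume $\alpha_0\le\alpha\le N^2$.

With probability $1-e^{-cN}$ the teacher lies in
$$\mathcal B_0=\{B\in\mathcal B:\|B\|_{op}\le C_0/\sqrt N\},$$
and we assume that it does. A Gaussian vector violates $|x|^2\le2N$ with probability $e^{-cN}$. We therefore drop this restriction on the training sample, except in Lemma 3 and Theorem 2.

We use standard concentration bounds from [16], in particular the Hanson–Wright inequality for Gaussian $x$:
$$\Pr(|A(x)-\mathrm{tr}A|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{op}\}\big). \tag{2}$$
It shows that, w.o.p.,
$$\big||x|^2/N-1\big|\le \frac L{\sqrt N},\qquad\big|2|Bx|^2-1\big|\le \frac L{\sqrt N},\qquad|B(x)|\le L. \tag{3}$$

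The first lemma provides coordinates in which the teacher's field and a few input components are almost independent of everything else.

**Lemma 1.** *Let $U$ be a subspace of dimension at most $L$, let $P$ project onto $U^\perp$, and put $B'=PBP$. Write $x=g+z$ with $g\in U$ and $z=Px$. There is a set $\mathcal C$ on which $z=e^{tB'}\omega$ and on which $x\mapsto(\omega,g,u)$, with $u=B(x)$, is a bijection onto a product $\Omega\times\{|g|\le L\}\times[-L,L]$. Moreover:*

*(a) $\mathcal C$ contains every $x$ satisfying (3), $|g|\le L$ and $|(1-P)Bx|\le L/\sqrt N$.*

*(b) $t=u+O(L^3/\sqrt N)$.*

*(c) For Gaussian $x$, given $x\in\mathcal C$ and $\omega$, the density of $(g,u)$ is proportional to*
$$e^{-|g|^2/2-u^2/2}\big(1+O(L^4/\sqrt N)\big).$$

*Proof.* Along the flow $z_t=e^{tB'}z_0$ we have $\frac d{dt}B'(z_t)=2|B'z_t|^2$. The length $|B'z_t|$ changes by a factor $e^{O(|t|/\sqrt N)}$, and $(1-P)Bz_t$ moves with speed $O(|B'z_t|/\sqrt N)$.

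Let $\Omega$ consist of the $\omega\in U^\perp$ with
$$B'(\omega)=0,\qquad\big|2|B'\omega|^2-1\big|\le L^2/\sqrt N,\qquad|(1-P)B\omega|\le L^2/\sqrt N.$$
For $\omega\in\Omega$, $|g|\le L$ and $|t|\le3L$, the function $u=B(g+e^{tB'}\omega)$ satisfies
$$u=t+O(L^3/\sqrt N),\qquad \partial_tu=1+O(L^2/\sqrt N).$$
It therefore takes each value in $[-L,L]$ exactly once. Distinct $\omega$ lie on distinct flow lines, because $B'(z_t)$ is increasing. This defines $\mathcal C$ and proves (b).

If $x$ is as in (a), its flow line reaches $B'(z_t)=0$ within time $2L$. The estimates above put that point in $\Omega$, which proves (a).

The Jacobian of $(\omega,t)\mapsto z$ is a function of $\omega$ times $e^{t\,\mathrm{tr}B'}$, and $\mathrm{tr}B'=O(L/\sqrt N)$. Also,
$$|z|^2-|\omega|^2=2\int_0^tB'(e^{sB'}\omega)\,ds=u^2+O(L^4/\sqrt N).$$
This gives (c). ∎

Taking $U=0$ shows that the Gaussian probability $Z_B$ of the allowed input set is at least $c$. Hence the input law has bounded density with respect to the Gaussian, and (3) holds w.o.p. for all training inputs.

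The flow hardly changes forms which are orthogonal to the teacher. Let $A=PAP$ and $\langle A,B\rangle=0$. Define $A_0=A$ and $A_{n+1}=B'A_n+A_nB'$. Since $\mathrm{tr}A_n=2^n\langle A,B'^n\rangle$ vanishes for $n=1$,
$$A(e^{tB'}z)=\sum_{n\ge0}\frac{t^n}{n!}A_n(z),\qquad\|A_n\|\le C^nN^{-\max\{1,n-1\}/2}\|A\|_F\quad(n\ge1). \tag{4}$$

**Lemma 2.** *For Gaussian $x$, $\|A\|\le1$ and every interval $I$,*
$$\mathbb E\big[e^{|A(x)|/8};\,B(x)\in I\big]\le C|I|.$$

*Proof.* Multiplying the Gaussian density by $e^{\pm A(x)/8}$ gives a bounded multiple of a Gaussian density with covariance $\frac12\le\Sigma\le2$. The matrix $B$, and hence $\Sigma^{1/2}B\Sigma^{1/2}$, has at least $cN$ eigenvalues of modulus at least $c/\sqrt N$. The characteristic function of $B(x)$ is therefore bounded by $(1+ct^2/N)^{-cN}$. Its integral is bounded, and so is the density of $B(x)$. ∎

We first treat the limits of arbitrary algorithms, by a covering argument in the manner of Yang and Barron [17]. Let $M=N(N+1)/2-1$. Partition $\mathcal B$ into at most $(C\alpha)^M$ cells of Frobenius diameter at most $1/\alpha$.

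**Lemma 3.** *There is $\eta>0$ with the following property. Let $\mathcal T\subset\mathcal B_0$ be a set computed from the sample, whose intersection with every cell has nuclear diameter at most $\eta\sqrt N/\alpha$. Then $\Pr(B\in\mathcal T)\le e^{-cN^2}$.*

*Proof.* Choose a point $\bar B$ in a cell. Let $Q$ be the law of $(x,y)$ whose density, relative to Gaussian measure on the ball times counting measure, is proportional to
$$\exp\big(-\alpha(\gamma-y\bar B(x))_+\big).$$
Let $B\in\mathcal B_0$ lie in the same cell. Put $A=\alpha(B-\bar B)$ and $r=\alpha(yB(x)-\gamma)$.

Where $r<0$, the displayed weight is at most $e^{(|A(x)|-|r|)/8}$. Summing Lemma 2 over unit intervals of $r$ shows that the total weight is at most $Z_B+C/\alpha$. The likelihood ratio of one example from teacher $B$, relative to $Q$, is therefore at most
$$(1+C/\alpha)\,e^{(|A(x)|-r)_+}.$$
The same summation gives $\mathbb E\,e^{(|A(x)|-r)_+/8}\le1+C/\alpha$ for an example from $B$. By Markov's inequality, the likelihood ratio of the whole sample is at most $e^{CN^2}$, except with probability $e^{-N^2}$.

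Urysohn's inequality [18] bounds the volume radius of a convex body by the spherical mean of its support function. For the nuclear unit ball of traceless matrices this mean is at most $C/\sqrt N$. Take a subset of $\mathcal B$ of nuclear diameter at most $\eta\sqrt N/\alpha$, and thicken it radially by factors in $[1-\eta/\alpha,1]$. The result lies in a nuclear ball of radius $2\eta\sqrt N/\alpha$. Hence the subset has prior probability at most $(\alpha/\eta)(C\eta/\alpha)^M$.

Changing measure to $Q^{\otimes m}$ in each cell and summing, we obtain
$$\Pr(B\in\mathcal T)\le e^{-N^2}+e^{CN^2}(C\alpha)^M\,\frac\alpha\eta\Big(\frac{C\eta}\alpha\Big)^M.$$
A small $\eta$ proves the claim. ∎

*Proof of Theorem 2.* Suppose $B$ and $B+\Delta$ lie in $\mathcal B_0$ and in the same cell, and that $\|\Delta\|_1\ge\eta\sqrt N/\alpha$. Then $\|\Delta\|_F\le1/\alpha$ and $\langle B,\Delta\rangle=-\|\Delta\|_F^2/2$. Put
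$$T=-s\,\mathrm{sign}(\Delta)+s'B,\qquad s=\frac{(2\gamma+8)\alpha}{\eta\sqrt N},$$
with $s'$ chosen so that $\langle T,B\rangle=\gamma+3$. Then $|s'|\le C\alpha$ and $\|T\|_F\le C\alpha$. For small $c_0$ we also have $\|T\|_{op}\le1/10$.

Under the Gaussian law with covariance $1+T$, the field $B(x)$ has mean $\gamma+3$ and variance at most $1.21$. For large $\alpha_0$, the field $\Delta(x)$ has mean at most $-2\gamma-7$ and variance at most $3/\alpha^2$. By Chebyshev's inequality the event
$$B(x)\ge\gamma,\qquad B(x)+\Delta(x)\le-\gamma,\qquad|x|^2\le2N$$
has probability at least $1/2$. The relative entropy of this law with respect to the standard Gaussian is at most $\|T\|_F^2$. So the event has standard Gaussian probability at least $e^{-C\alpha^2}$.

On this event, every classifier errs for one of the two teachers. Thus the set $\mathcal T$ of teachers in $\mathcal B_0$ for which the learned classifier has error below $\frac12e^{-C\alpha^2}$ satisfies the hypothesis of Lemma 3. For a randomized algorithm, condition on its seed. ∎

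We now turn to the SVM. Measure distances from the edge of the gap by
$$r_j=\alpha(|B(x_j)|-\gamma),\qquad V=\min_j\{r_j+y_jD(x_j)\}.$$
Then $\kappa\|W\|_F=\gamma+V/\alpha$. Comparison with the teacher gives $V\ge0$.

**Lemma 4.** *The following hold w.o.p.*

*(a) $V\le C_1$, $\|D\|\le C_1$ and $\|D\|_F\ge c$.*

*(b) $\lambda_j^*=0$ unless $r_j\le R/2$. The set $S_0=\{j:r_j\le2R\}$ has size $\prec N^2$.*

*(c) $|\lambda^*|_2\prec1/N$, and $\sum_{j\in S_0}A(x_j)^2\prec N^2\|A\|^2$ simultaneously for all $A$.*

*(d) For every unit vector $w$, any $N$ of the numbers $(w\cdot x_j)^2$ sum to at most $CN\log N$. In particular fewer than $N$ of them exceed $\log^2N$.*

*Proof.* (a) Fix $A$ with $\langle A,B\rangle=0$ and $\|A\|=1$. Use Lemma 1 with $U=0$. By (4), $A(x)-A(\omega)=\tilde O(N^{-1/2})$: apply (2) for $n\le3$, and $|A_n(x)|\le2N\|A_n\|$ for $n\ge4$.

For a constant $K\le\alpha_0$, the event $r\le K$ has probability at least $cK/\alpha$. Given this event, Lemma 1(c) shows that $(y,\omega)$ is, up to $o(1)$ in total variation, a fair sign together with an independent, unconditioned $\omega$. The Paley–Zygmund inequality gives $\Pr(|A(x)|\ge1/2)\ge c$ for Gaussian $x$. Hence
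$$\Pr\big(yA(x)\le-1/4\ \big|\ r\le K\big)\ge c,$$
with $c$ independent of $K$ and $A$.

These events are halfspaces in feature space, of VC dimension $O(N^2)$, and at least $cKN^2$ examples have $r_j\le K$. For large $K$, uniform convergence therefore gives, w.o.p.,
$$\text{for every }A\perp B\text{ there is }j\text{ with }r_j\le K,\quad y_jA(x_j)\le-\|A\|/4. \tag{5}$$
Thus $0\le V\le K-\|D\|/4$. For the lower bound, apply Lemma 3 to the Frobenius ball of radius $\eta/2\alpha$ around $W/(\sqrt2\|W\|_F)$. This centre is within $2\|D\|_F/\alpha$ of $B$.

(b) Let $(D^\circ,V^\circ)$ be the solution without example $j$. If $r_j+y_jD^\circ(x_j)>V^\circ$, it is also the full solution and $\lambda_j^*=0$. By independence, (a) and (2), $|D^\circ(x_j)|\le\log^2N$ w.o.p. The size of $S_0$ follows from Lemma 2.

(c) We use the following case of the restricted isometry theorem of [19]. Take polynomially many independent isotropic vectors $\xi_j\in\mathbb R^M$ with uniformly subexponential one-dimensional marginals, and suppose $|\xi_j|^2/M\to1$ w.o.p. Then, w.o.p.,
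$$\tfrac12|a|_2\le M^{-1/2}\Big|\sum_ja_j\xi_j\Big|\le2|a|_2$$
for all $a$ with at most $s=\lfloor M/\log^4M\rfloor$ nonzero entries.

Apply this to the traceless parts of $x_jx_j^T/\sqrt2$. Our sample is w.o.p. a subcollection of $Cm$ Gaussian vectors. Splitting $S_0$ into blocks of size $s$ gives the second claim.

For the first claim, sort $\lambda^*$ into blocks of size $s$ in decreasing order. The Euclidean norms of all blocks after the first sum to at most $s^{-1/2}$. The right side of (1) has norm $\kappa\le C$, so the first block has norm at most $C/N+4s^{-1/2}$.

(d) This follows from the tail bound for the norm of a Gaussian matrix and a union bound over subsets. ∎

We record two consequences. By (c), any nonnegative $\lambda$ on $S_0$ with $|\lambda|_2\prec1/N$ satisfies
$$\sum_j\lambda_j|A(x_j)|\prec\|A\|\qquad\text{for all }A. \tag{6}$$

Next, let $(W^\circ,D^\circ,V^\circ,\kappa^\circ)$ belong to the full sample or to the sample with one example removed. If $\|\tilde D\|_F^2\le\|D^\circ\|_F^2+e$ and $|\langle\tilde D,B\rangle|\le e$, then
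$$\sum_j\lambda_j^*\big(r_j+y_j\tilde D(x_j)\big)\le V^\circ+Ce. \tag{7}$$
Indeed, $\tilde W=B+\tilde D/\alpha$ has norm at most $(1+3e/\alpha)\|W^\circ\|_F$. By (1) and $\kappa\le\kappa^\circ$,
$$\sum_j\lambda_j^*y_j\tilde W(x_j)\le\kappa^\circ\|\tilde W\|_F\le(\gamma+V^\circ/\alpha)(1+3e/\alpha),$$
which is (7).

The two main estimates use the same construction, a reduced problem in which the components of the inputs in a subspace $U$ are hidden. Fix $U$ as in Lemma 1, a unit vector $v\in U$, a sign $\sigma$, a radius $\varrho\le3C_1$ and a subset $\Omega_0\subset\Omega$. Let $\Gamma$ be the Gaussian law on $U$ conditioned on $|g|\le L$. Put
$$E=vv^T-P/\mathrm{tr}P,\qquad X=\sigma y\big((v\cdot g)^2-\mathbb E_\Gamma(v\cdot g)^2\big).$$

Call an example *hidden* if $x\in\mathcal C$, $\omega\in\Omega_0$ and $r\le2R$. Otherwise call it *exposed*. Each example receives a perturbation $\zeta$, specified later. For hidden examples $\zeta$ is a function of $(y,\omega,g)$, bounded by a number $\bar\zeta\le N^{-1/5}$. Define
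$$r'=r+\zeta,\qquad z'=\begin{cases}e^{y(\gamma+r'/\alpha)B'}\omega&\text{if hidden},\\ z&\text{if exposed}.\end{cases}$$
Let $S\subset S_0$ consist of the hidden examples with $r'\le R$ and the exposed ones with $r\le R$. By Lemma 4(b), it contains the support of $\lambda^*$.

Let $\mathcal F$ record the exposed examples completely, and only $(y,\omega,r')$ for the hidden ones. Given $\mathcal F$, the vectors $g_j$ of the hidden examples in $S$ are independent. By Lemma 1(c), each has a density relative to $\Gamma$ proportional to
$$\mathbf 1\{\zeta\le r'\}\Big[1+O\big((1+|r'|)|\zeta|/\alpha\big)+O(L^4/\sqrt N)\Big]. \tag{8}$$
The indicator expresses the gap condition $r\ge0$.

Let $\mathcal A$ be the set of symmetric $A=PAP$ with $\langle A,B\rangle=0$, $\|A\|_F\le\varrho$ and $|\mathrm{tr}A|\le C_1+1$. Let $\Lambda$ be the set of probability vectors on $S$ whose Euclidean norm is at most twice the bound in Lemma 4(c). Whenever $\Lambda$ is nonempty, the game
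$$G(A,\lambda)=\sum_{j\in S}\lambda_j\big(r_j'+y_jA(z_j')\big),\qquad V_0=\max_{A\in\mathcal A}\min_{\lambda\in\Lambda}G(A,\lambda)$$
has an $\mathcal F$-measurable saddle point $(A^0,\lambda^0)$.

The game approximates the true fields. Apply (6) term by term in (4), and use Lemma 1(b) and (3). For all $A\in\mathcal A$ and $\lambda\in\Lambda$ we get
$$\begin{aligned}
\sum_{S}\lambda_j|A(z_j')-A(x_j)|&\prec N^{-1/2}(\bar\zeta+N^{-1/2}),\\
\sum_{\rm hidden}\lambda_j|A(\omega_j)-A(x_j)|&\prec N^{-1/2},\\
\sum_S\lambda_j|\sigma y_jE(x_j)-X_j|&\prec N^{-1/2}.
\end{aligned} \tag{9}$$
These bounds follow deterministically from (3) and Lemma 4. They therefore hold simultaneously for all choices of the parameters.

For the remaining estimates, call an event *negligible* if its probability is $O(e^{-N\log^4N})$. Such events can be excluded over any net of $e^{CN\log^3N}$ parameter values.

We first show that small multipliers imply a flat spectrum.

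**Proposition 1.** *If $N\max_j\lambda_j^*\prec\beta$, where $N^{-1/2}\le\beta\le2N^{-1/4}$, then $\|D\|_{op}\prec\beta$.*

*Proof.* Add the assumed bound on $\max_j\lambda_j$ to the definition of $\Lambda$. Let $h=\beta\log^{p}N$, with $p$ chosen at the end. No logarithmic factor hidden below depends on $p$. Take
$$U=\mathbb Rv,\qquad\Omega_0=\Omega,\qquad\zeta=hX,$$
where $\sigma=\pm1$ and $v,\varrho$ range over nets of mesh $N^{-10}$. By Lemmas 1(a) and 4(d), $S$ has at most $2N$ exposed examples, and
$$\sum_{\rm exposed}\lambda_j^0(1+|X_j|)\prec\beta. \tag{10}$$

We prepare two estimates for every point of the net. First, Hoeffding's inequality given $\mathcal F$ shows that, outside a negligible event,
$$\sum_{\rm hidden}\lambda_j^0\big(X_j-\mathbb E[X_j|\mathcal F]\big)=\tilde O(N^{-1/2}). \tag{11}$$

For the second estimate, condition only on $S$, the exposed examples and the pairs $(y_j,\omega_j)$. The hidden $r'_j$ in $S$ are then independent and lie in $[-1,R]$. Let $F_j$ be their distribution functions. By Lemma 1(c), $F_j(0)$ is at least $ch$ times the maximum of the density of $r'_j$.

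Put $K_1=4(C_1+1)$ and rotate the quantile interval $[0,F_j(K_1)]$ downwards by $F_j(0)$. This maps $r'_j$ to a variable $\tilde r_j$ with the same law, and
$$\tilde r_j-r_j'\le\begin{cases}K_1+1,&r_j'\le0,\\-ch,&0<r_j'\le K_1,\\0,&r'_j>K_1.\end{cases} \tag{12}$$

Let $\hat V(r')$ be the value of the game with $\omega_j$ in place of $z_j'$ for hidden examples. It is a concave function of the hidden $r'_j$, with Lipschitz constant $\ell\prec1/N$. Talagrand's inequality [20] bounds the probability that such a function deviates by $t$ from its median by $4e^{-ct^2/(R\ell)^2}$. Hence, outside a negligible event,
$$\hat V(\tilde r)-\hat V(r')=\tilde O(N^{-1/2}).$$
By (9), $\lambda^0$ is optimal for $\hat V(r')$ up to $\tilde O(N^{-1/2})$. Using it as a trial vector for $\hat V(\tilde r)$ gives
$$\sum_{\rm hidden}\lambda_j^0(\tilde r_j-r_j')\ge-\tilde O(N^{-1/2}). \tag{13}$$

Now suppose that $D$ has an eigenvalue $\sigma a$ with $a\ge2h$. Choose $v$ in the net next to its eigenvector. Compress $D-\sigma aE$ to $U^\perp$ and remove its component along $B'$. Since $\langle E,B\rangle=O(N^{-1/2})$, this gives
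$$D=\sigma aE+A+\Xi,\qquad\|\Xi\|\le Ca/\sqrt N.$$
Here $A\in\mathcal A$ if we take for $\varrho$ the net value just above $\|A\|_F$.

Consider $\tilde D=\sigma hE+A^0$. Elements of $\mathcal A$ have inner product $O(1/N)$ with $E$, and $a\ge2h$. Hence $\|\tilde D\|_F\le\|D\|_F$. Also $\langle\tilde D,B\rangle=O(h/\sqrt N)$. As $\lambda^*\in\Lambda$, (7) and (9) give
$$V_0\le G(A^0,\lambda^*)\le V+\tilde O(h/\sqrt N).$$
On the other hand, since $G(A,\lambda^0)\le V_0$,
$$V\le\sum_j\lambda_j^0\big(r_j+y_jD(x_j)\big)\le V_0+(a-h)\sum_j\lambda_j^0X_j+\tilde O(a/\sqrt N).$$
Combining these inequalities and dividing by $a-h\ge a/2$ yields
$$\sum_j\lambda_j^0X_j\ge-\tilde O(N^{-1/2}). \tag{14}$$

We show that the edge of the gap contradicts (14). We have $\sum_j\lambda_j^0r_j'=G(0,\lambda^0)\le V_0\le C_1+o(1)$. By (10), and since hidden $r'_j$ are at least $-\bar\zeta$, it follows that
$$\sum_j\lambda_j^0|r_j'|\le C_1+1.$$
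Thus the hidden examples with $r'_j\le K_1$ carry at least half the weight. Let $\mu$ be the weight of those with $r'_j\le0$. Then (12) and (13) imply
$$(K_1+1)\mu\ge ch(\tfrac12-\mu)-\tilde O(N^{-1/2}),$$
so that $\mu\ge c'h-\tilde O(N^{-1/2})$.

Under $\Gamma$, the conditional mean $\mathbb E_\Gamma[X\,|\,hX\le r']$ is never positive. It is at most $-c$ when $r'\le0$. When $r'>0$, the conditioning event has probability at least $c$. Therefore (8) gives
$$\mathbb E[X_j|\mathcal F]\le-c\,\mathbf 1\{r_j'\le0\}+C(1+|r_j'|)h/\alpha+\tilde O(N^{-1/2}).$$
Together with (10) and (11), this yields
$$\sum_j\lambda_j^0X_j\le-c''h+Ch/\alpha+\tilde O(\beta).$$
The constants $c''$ and $C$ do not depend on $\alpha$. For large $\alpha_0$ and large $p$, this contradicts (14). Hence $\|D\|_{op}<2h$. ∎

As the next step, we bound the multipliers. We show that a spike along one training input can be added to the student at almost no cost to the other examples. Its effect at the edge of the gap is offset by shrinking a few random rows of $D$.

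**Proposition 2.** *Let $\theta\le1$. If $\|D\|_{op}\prec\theta$ for samples of size $m-1$, then for samples of size $m$,*
$$N\max_i\lambda_i^*\prec N^{-1/2}+\theta N^{-1/4}.$$

*Proof.* Fix $i$ and let $(D^\circ,V^\circ)$ be the solution without example $i$. We build the game from the remaining examples. Put $v=x_i/|x_i|$ and $\sigma=y_i$. Let $U$ be spanned by $v$ and $\lceil\log^2N\rceil$ independent Gaussian vectors.

Given $B$, this subspace is independent of the remaining examples, and its law has bounded density relative to the uniform law. Put $b=(1-P)D^\circ P$. By (2), w.o.p. every $x_j$ with $j\ne i$ lies in $\mathcal C$, and
$$\begin{gathered}
\|b\|_F\prec N^{-1/2},\qquad\|(1-P)D^\circ(1-P)\|\prec1/N,\\
|(1-P)D^\circ x_j|\ge c\,|D^\circ x_j|\,N^{-1/2}\log N.
\end{gathered} \tag{15}$$
Round $b$ to a net of mesh $N^{-10}$ among matrices of this form and size. Given $U$, the net has $e^{CN\log^3N}$ elements. Since $\langle b,B\rangle=\tilde O(1/N)$, we can write
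$$D^\circ=A+b+b^T+\Xi,\qquad\|\Xi\|\prec1/N,$$
where $A\in\mathcal A$ for a net value $\varrho\le\|D^\circ\|_F+N^{-10}$.

Put $a=1/(8L^2\sqrt N)$, and for each $b$ in the net define
$$\Omega_0=\{\omega:|b\omega|\le N^{-1/2}\log^pN\},\qquad\zeta=y\,g\cdot b\omega+aX,\qquad\zeta^\circ=2y\,g\cdot b\omega.$$
Here $p$ is a large constant. For exposed examples use $z$ in place of $\omega$.

Lemma 4(c) implies $\sum_{S_0}|Hx_j|^2\prec N^2\|H\|_F^2$ for every matrix $H$. Expanding $\omega=e^{-tB'}z$, we obtain
$$\sum_{S_0\setminus\{i\}}|b(z_j-\omega_j)|^2\prec1. \tag{16}$$
Thus replacing $bz_j$ by $b\omega_j$ changes any $\Lambda$-weighted sum of the fields by $\tilde O(1/N)$. Using $A$ as a trial matrix in the game, (6) and (9) now give
$$V_0\ge V^\circ+\sum_j\lambda_j^0(\zeta_j-\zeta_j^\circ)-\tilde O(1/N). \tag{17}$$

We estimate the sum in (17). For large $p$, (16) and Lemma 4(d), applied to the rows of $b$ in an orthonormal basis of $U$, show that $S$ contains $\tilde O(N)$ exposed examples. By Lemma 4(d), their $(\zeta_j-\zeta_j^\circ)^2$ sum to $\tilde O(1)$. They therefore contribute $\tilde O(1/N)$.

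For hidden examples, Hoeffding's inequality allows us to replace each term by its mean given $\mathcal F$, at a cost $\tilde O(1/N)$ outside a negligible event. By (8), that mean equals
$$\mathbb E_\Gamma[-\zeta+2aX\,|\,\zeta\le r']+\tilde O(1/N). \tag{18}$$

Let $\pi=\Gamma(\zeta\le r')$. Both $\zeta$ and $X$ are centred under $\Gamma$. As a function of $\pi$, the quantity $-\mathbb E_\Gamma[\zeta;\zeta\le r']$ is concave, vanishes at $0$ and $1$, and has maximum $\mathbb E_\Gamma|\zeta|/2$. The symmetry $g\to-g$ gives $\mathbb E_\Gamma|\zeta|\ge|b\omega|/2$. Hence
$$\begin{aligned}
-\mathbb E_\Gamma[\zeta;\zeta\le r']&\ge\tfrac14|b\omega|\min\{\pi,1-\pi\},\\
\big|\mathbb E_\Gamma[X;\zeta\le r']\big|&\le L^2\min\{\pi,1-\pi\}.
\end{aligned}$$
By the choice of $a$, the main term of (18) is nonnegative if $|b\omega|\ge N^{-1/2}$. It vanishes if $r'>\bar\zeta$. It can thus be negative only for examples with
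$$|b\omega_j|<N^{-1/2}\quad\text{and}\quad r_j\le2\bar\zeta, \tag{19}$$
and then it is at least $-N^{-1/2}$. Here $\bar\zeta\prec N^{-1/2}$.

To count these examples, apply Lemma 4(c) to the traceless part of $(D^\circ)^2$, whose norm is $\prec\theta$. Since $\|D^\circ\|_F\ge c$, all but $\tilde O(N^2\theta^2)$ examples in $S_0$ have $|D^\circ x_j|\ge c/2$. By (15) and (16), only $\tilde O(N^2\theta^2+N)$ hidden examples satisfy the first condition in (19).

Given which examples are hidden and their pairs $(y_j,\omega_j)$, the second condition holds independently with probability $\tilde O(N^{-1/2})$, by Lemma 1(c). By Chernoff's bound, outside a negligible event only $\tilde O(N^{3/2}\theta^2+N)$ examples satisfy both. Since $|\lambda^0|_2\prec1/N$, their total weight is $\tilde O(\theta N^{-1/4}+N^{-1/2})$.

Both negligible events can be excluded over the whole net. Thus (17) becomes
$$V_0\ge V^\circ-\tilde O(N^{-1}+\theta N^{-3/4}). \tag{20}$$

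Finally, put
$$\tilde D=A^0+\tfrac12(b+b^T)+\sigma aE.$$
This matrix satisfies the hypotheses of (7) with $e\prec1/N$. Since $x_i\in U$, we have $y_i\tilde D(x_i)=a|x_i|^2\ge aN/2$. Since $\lambda_i^*\le1/2$, the other multipliers, after normalization, form an element of $\Lambda$. Hence (7), (9) and (16) give
$$\lambda_i^*\,aN/2+(1-\lambda_i^*)V_0\le V^\circ+\tilde O(1/N).$$
Insert (20) and use $V^\circ\le C_1\ll aN$. The result is $\lambda_i^*aN\prec N^{-1}+\theta N^{-3/4}$. A union bound over $i$ completes the proof. ∎

*Proof of Theorem 3.* Lemma 4(a) gives the first two bounds, and also $\|D\|_{op}\prec1$. Propositions 2 and 1 with $\theta=1$ improve this to $\|D\|_{op}\prec N^{-1/4}$. A second application, with $\theta=N^{-1/4}$, gives $\|D\|_{op}\prec N^{-1/2}$. The argument uses sample sizes $m-2$, $m-1$ and $m$, which only requires a slightly larger $\alpha_0$. ∎

*Proof of Theorem 1.* Let $\alpha\le N^2$. An allowed input can be misclassified only if $|D(x)|\ge\gamma\alpha$. Since $Z_B\ge c$, inequality (2) and Theorem 3 give the stated bound on $\epsilon_g$ for large $\alpha_0$. On the whole ball $|x|^2\le2N$ we have
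$$|D(x)|\le2N\|D\|_{op}\prec\sqrt N.$$
Hence no allowed input is misclassified once $\alpha\ge\sqrt N\log^qN$ with $q$ large.

If $\alpha>N^2$, apply (5) to the first $N^4$ examples, on which $y_jW(x_j)\ge\gamma$. This gives $\|W-B\|\le C/N^2$. Then $|W(x)-B(x)|<\gamma$ on the ball, and again $\epsilon_g=0$. ∎

In this model, then, the $\alpha^2$ law of [6] is correct, and it persists far beyond the fixed values of $\alpha$ for which it was derived. Up to logarithms, it ends where $\alpha^2$ reaches the input dimension $N$, and the error then vanishes. We have not determined the constant $\hat c$ or the prefactor $\alpha^{-3}$, nor removed the logarithms at the threshold. The binary inputs and the additional linear kernel term used in [6], as well as rules of higher degree, are not covered by our proof.
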